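# Order-N Estimation of HMM State Levels: Global Convergence and Optimal Rates for Generic Known Transition Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ford and Moore proposed order-$N$ on-line schemes for learning the $N$ state levels of a hidden Markov model (HMM) with known transition matrix. Their convergence theory is local. This paper gives a randomized scheme, using $O(N)$ arithmetic operations per sample and $O(N)$ working registers, that converges almost surely to the true levels. The transition matrix must satisfy an explicit regularity condition, which holds for every irreducible jump matrix and almost every choice of holding probabilities. The levels may coincide, and the noise may have any i.i.d. law with zero mean and finite variance $\sigma^2$.

For levels bounded by a multiple of $\sigma$, the root mean square error after $k$ samples is $O(\sigma^3s^{-2}k^{-1/2})$, where $s$ is the standard deviation of the noise-free signal. It is also $O(\sigma k^{-1/6})$ uniformly in $s$. The constants depend on the transition matrix, but the exponents do not depend on $N$. In Gaussian noise the second bound is minimax optimal, and so is the first when $N\ge3$ and $\sigma k^{-1/6}\le s\le\sigma$. For Gaussian noise of known variance and $s>0$, a correction that uses a smoother and more memory attains the Cramér–Rao covariance.

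**Index Terms**—Hidden Markov model, minimax rate, recursive estimation, third-order moments.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $N$, $d$ | Number of states; $d=N-1$. |
| $A$, $\tilde A$, $\pi$ | Transition matrix, its time reversal, stationary law. |
| $\lambda_a$, $v_a$, $u_a$ | Eigenvalues; eigenvectors of $A$ and of $\tilde A$. |
| $\theta$, $\mu$, $x$, $s$ | Levels, their mean, centered levels, spread. |
| $\sigma^2$, $\rho$ | Noise variance; $\rho=\sigma+\max_i\lvert\theta_i\rvert$. |
| $\hat\theta_k$, $\theta_k^*$ | Estimate and corrected estimate at time $k$. |
| $C$, $c$ | Positive constants depending only on $A$, unless stated otherwise. |

## I. INTRODUCTION

A signal that switches among finitely many levels according to a Markov chain, and is measured in noise, is a basic model in communications and in the study of ion channels. Often the switching law is known while the levels must be learned. For long records, the learning should take one pass through the data and little work per sample.

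Early on-line methods were the recursive Kullback–Leibler scheme [2] and the recursive prediction error scheme [3]. Ford and Moore [1] reduced the effort of the prediction error update to order $N$. Their main convergence results, Lemmas 6 and 7 of [1], assert almost sure convergence to the equilibrium set of an associated differential equation, with a rate under an excitation condition. They do not identify the limit with the true levels or bound the error at finite times. Later analyses of recursive likelihood and on-line expectation-maximization methods [4]–[7] are much sharper, but they too concern stationary points and local rates.

Global guarantees are available for off-line methods. Those of [8] and [9] require linearly independent or distinct output laws. Fitting the marginal Gaussian mixture with unknown weights has worst-case rate $k^{-1/(4N-2)}$ [10], [11]. The closest recent result is that of Pham, Le, Rinaldo, and Ho [12], who treat independent trajectories with unknown transitions. When all $N$ levels form one cluster with smallest gap $\Delta$, their bound for the global likelihood maximizer has order $\Delta^{-(2N-2)}k^{-1/2}$, up to logarithms.

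We show that knowledge of a generic transition matrix removes both the dependence on the gaps and the growth of the exponents with $N$, and that order-$N$ effort suffices. The contributions are as follows.

1) For every *regular* $A$, defined in Section II, and i.i.d. zero-mean noise of finite variance, a randomized order-$N$ scheme converges almost surely to the true, correctly labeled levels. It satisfies
$$E\|\hat\theta_k-\theta\|^2\le C\min\Big\{\frac{\rho^6}{ks^4},\ s^2+\frac{\rho^2}{\sqrt k}\Big\}$$
for all $\theta$ and $k$ (Theorem 1).

2) Regularity holds for every irreducible jump matrix, however sparse, and almost all holding probabilities (Lemma 1).

3) In Gaussian noise, with $N\ge3$, $\mu=0$, and $\sigma k^{-1/4}\le s\le\sigma$, no estimator improves the worst case of this bound by more than a constant factor (Theorem 2).

4) For regular $A$, Gaussian noise of known variance, and levels that are not all equal, a least squares correction is asymptotically efficient (Theorem 3).

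The convergence theorems do not cover matrices that fail to be regular, such as those of fully symmetric chains. Section IV shows that some restriction of this kind is necessary.

Several ingredients have precedents. Separating temporal correlations by the eigenvalues of a known walk is used in scenery reconstruction [13], [14]. Products of past, present, and future observations underlie spectral learning [8]. The $\sigma^6$ sample complexity of third-order methods and lower bounds by moment matching are known for independent samples [15]–[17], and [18] transfers upper bounds to a Markov-dependent alignment model. The final correction is Le Cam's one-step method, used for hidden processes in [19] and [20], and applied here to block scores as in [6].

Section II gives the model and the regularity condition. Section III develops the scheme and proves convergence. Lower bounds follow in Section IV and the correction in Section V. Section VI counts operations, and Section VII concludes.

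## II. PROBLEM FORMULATION

This section fixes the signal model and the class of transition matrices, and shows that the class is large.

### A. HMM Signal Model

Let $X_t$ be a stationary Markov chain on $\{1,\dots,N\}$, $N\ge2$. Its row-stochastic transition matrix $A$ is known, irreducible, and aperiodic. We observe
$$y_t=\theta(X_t)+w_t,\qquad t\ge1, \tag{2.1}$$
where $\theta\in\mathbb R^N$ is unknown. The $w_t$ are i.i.d. and independent of the chain, with mean zero and variance $\sigma^2\in(0,\infty)$. Their law need not be known.

Products of vectors are taken entrywise, and $|\cdot|$ is the Euclidean norm. For $f,g\in\mathbb C^N$ put
$$\langle f,g\rangle=\sum_i\pi_if_ig_i,\qquad \|f\|^2=\sum_i\pi_i|f_i|^2,\qquad Z=\{z:\langle z,\mathbf 1\rangle=0\}.$$
The form $\langle\cdot,\cdot\rangle$ is bilinear. Write
$$\mu=\langle\theta,\mathbf 1\rangle,\qquad x=\theta-\mu\mathbf 1,\qquad s=\|x\|.$$
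Then $s\le\rho$, and $s=0$ only if all levels are equal.

Suppose that $Y$ depends on $(X_t,w_t)_{t\le n}$ and $Y'$ on $(X_t,w_t)_{t\ge n+j}$, with $j\ge1$. The Markov property and geometric ergodicity give, for some $\gamma<1$,
$$|\operatorname{Cov}(Y,Y')|\le C\gamma^j\max_i\big|E[Y\mid X_n=i]\big|\,\max_i\big|E[Y'\mid X_{n+j}=i]\big|. \tag{2.2}$$
Each maximum is at most $C$ times the corresponding $L^2$ norm.

### B. Regular Transition Matrices

Let $\tilde A=\operatorname{diag}(\pi)^{-1}A^T\operatorname{diag}(\pi)$. We call $A$ *regular* if it satisfies the following three conditions.

**(R1)** Its eigenvalues $\lambda_0=1,\lambda_1,\dots,\lambda_d$ are distinct and nonzero.

Choose eigenvectors $Av_a=\lambda_av_a$ and $\tilde Au_a=\lambda_au_a$, with $\langle u_a,v_b\rangle=\delta_{ab}$ and $u_0=v_0=\mathbf 1$.

**(R2)** For every choice of $f_a\in\{u_a,v_a,u_av_a\}$, $1\le a\le d$, the vectors $f_1,\dots,f_d,\mathbf 1$ form a basis.

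**(R3)** For $1\le a\le d$, all principal minors of
$$\big(\langle u_bu_c,v_a\rangle\big)_{b,c=1}^d\quad\text{and}\quad\big(\langle v_bv_c,u_a\rangle\big)_{b,c=1}^d$$
are nonzero.

These conditions involve only the known matrix. For $N=2$ they reduce to $a_{12}\ne a_{21}$ and $a_{12}+a_{21}\ne1$.

**Lemma 1:** Let $Q$ be any irreducible stochastic matrix. Then
$$A_h=I-\operatorname{diag}(h)(I-Q)$$
is regular for all $h\in(0,1)^N$ outside the zero set of a nonzero polynomial.

*Proof:* Let $\nu$ be the stationary law of $Q$, and set $K=\operatorname{diag}(\nu)(I-Q)$ and $p_i=\nu_i/h_i$. Then $\pi\propto p$ and
$$I-A_h=\operatorname{diag}(p)^{-1}K,\qquad I-\tilde A_h=\operatorname{diag}(p)^{-1}K^T.$$
Rescaling $\pi$, $u_a$, or $v_a$ does not affect (R2) or (R3), so we drop their normalizations.

*Step 1: Separated time scales.* Take a spanning tree of the transition graph directed toward a root. Number the root $d$ and one leaf $N$. Every state other than $N$ can then reach $d$ without visiting $N$. Let $p_i=\varepsilon^{-i}$, with $\varepsilon$ small.

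Fix $1\le a\le d$. In the eigenvalue equation $Kv=\kappa\operatorname{diag}(p)v$, substitute $\kappa=\varepsilon^a\tau$ and $v_i=\varepsilon^{(i-a)_+}\bar v_i$. This gives
$$\Big[K\operatorname{diag}\big(\varepsilon^{(i-a)_+}\big)-\tau\operatorname{diag}\big(\varepsilon^{(a-i)_+}\big)\Big]\bar v=0. \tag{2.3}$$
Let $K_j$ be the leading principal minor of order $j$, with $K_0=1$. Irreducibility makes all proper principal minors of $K$ positive. At $\varepsilon=0$ the matrix in (2.3) is block triangular, with determinant
$$(K_a-\tau K_{a-1})(-\tau)^{N-a}.$$
The root $\tau=K_a/K_{a-1}>0$ is simple. Its null vector has $\bar v_a\ne0$: otherwise the first $a-1$ rows, and then the last $N-a$ rows, force $\bar v=0$.

The root and null vector persist continuously for small $\varepsilon$. Thus $I-A_h$ has one eigenvalue of each order $\varepsilon,\dots,\varepsilon^d$, in addition to zero. The same argument applies to $K^T$, and we may arrange that
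$$v_a(a)=u_a(a)=1,\qquad |v_a(i)|+|u_a(i)|=O\big(\varepsilon^{(i-a)_+}\big).$$
Each matrix $(f_1,\dots,f_d,\mathbf 1)$ in (R2) is therefore bounded, with unit diagonal and entries $O(\varepsilon)$ below the diagonal. Hence (R2) holds for small $\varepsilon$.

By (2.3), $v_d(b)$ tends to the probability that the $Q$-chain started at $b$ hits $d$ before $N$. This is positive for $b\le d$. Moreover $W_{ib}=\sqrt{p_i/p_b}\,u_b(i)$ tends to $\delta_{ib}$. Consequently the matrix
$$\frac{\sum_ip_iu_b(i)u_c(i)v_d(i)}{\sqrt{p_bp_c}}=\sum_iW_{ib}W_{ic}v_d(i)$$
tends to a positive diagonal matrix. We have found a point $h^0$ with simple eigenvalues at which (R2) holds, as does the first half of (R3) for $a=d$.

*Step 2: The eigenvalues are conjugate.* The polynomial
$$D(t)=\det\big(\operatorname{diag}(t)-I+Q\big)$$
is affine in each $t_i$. It satisfies $D(0)=0$ and $\partial_iD(0)\ne0$ for every $i$. In a factorization $D=D_1D_2$, the factors involve disjoint sets of variables. If $D_1(0)=0$, then $\partial_iD(0)=0$ for every variable of $D_2$, so $D_2$ is constant. Thus $D$ is irreducible.

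The characteristic polynomial of $I-A_h$ is
$$h_1\cdots h_N\,D(\kappa/h_1,\dots,\kappa/h_N)=\kappa\chi(\kappa,h),$$
where $\chi$ is monic in $\kappa$ and $\chi(0,h)\not\equiv0$. The substitution $t_i=\kappa/h_i$ is an isomorphism between the Laurent polynomial rings in $(t,\kappa)$ and in $(h,\kappa)$. Hence $\chi$ is irreducible in the latter.

If $\chi$ factored over $\mathbb C(h)$, Gauss's lemma would give two monic factors of positive degree in $\mathbb C[h][\kappa]$. One would be a Laurent unit, and hence a power of $\kappa$, which is impossible. The Galois group therefore acts transitively on $\lambda_1,\dots,\lambda_d$.

*Step 3: All modes.* Take
$$v_a=\operatorname{adj}(\lambda_aI-A_h)\omega,\qquad u_a=\operatorname{adj}(\lambda_aI-\tilde A_h)\omega,$$
with a fixed $\omega$ for which all these vectors are nonzero at $h^0$. Let $\Delta_0$ be the discriminant of the characteristic polynomial times the squares of all determinants in (R2). For $a\ge1$, let $\Delta_a$ be the product of the principal minors of the first matrix in (R3), formed with weights $p_i$. These are polynomials in the eigenvalues with Laurent coefficients in $h$.

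Near $h^0$ the eigenvalues are analytic functions that generate the splitting field. Step 1 shows that $\Delta_0$ and $\Delta_d$ are nonzero in this field. An automorphism taking $\lambda_d$ to $\lambda_a$ takes $\Delta_d$ to $\Delta_a$, so every $\Delta_a$ is nonzero.

The product $\Delta_0\Delta_1\cdots\Delta_d$ is symmetric in $\lambda_1,\dots,\lambda_d$, and is therefore a nonzero Laurent polynomial in $h$. Off its zero set, the eigenvalues are distinct and both (R2) and the first half of (R3) hold. Applying the argument to the time reversal of $Q$ gives the second half. Finally, $\det A_h$ is a polynomial that equals one at $h=0$. ∎

## III. A LAGGED PRODUCT SCHEME

Throughout this section $A$ is regular. We first choose $O(N)$ running averages, then show how to recover the levels from them, and finally bound the error.

### A. On-Line Averages

Define the linear forms
$$l_a(z)=\langle z,v_a\rangle,\qquad r_a(z)=\langle z,u_a\rangle,\qquad m_{ab}(z)=\langle z,u_av_b\rangle.$$
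Draw $G_1,\dots,G_d\in\mathbb C^{10}$ once, independently of the data, with independent entries uniform on the unit disc. For $z\in Z$ and $1\le a\le d$, set
$$\Gamma_a=\sum_{b=1}^dG_b\,l_b\,m_{ba},\qquad \Gamma'_a=\sum_{b=1}^dG_b\,m_{ab}\,r_b,$$
$$\alpha_a=l_ar_a,\qquad \beta_a=\alpha_am_{aa},\qquad U_a=r_a\Gamma_a,\qquad V_a=l_a\Gamma'_a. \tag{3.1}$$
Let $F(z)=(\alpha_a,\beta_a,U_a,V_a)_{a=1}^d$. The $\alpha_a$ are quadratic, the other components are cubic, and $\sum_a\alpha_a(x)=s^2$.

By (R1), there are unique taps $g_1,\dots,g_N\in\mathbb C^{10}$ such that
$$\sum_{j=1}^Ng_j=0,\qquad \sum_{j=1}^Ng_j\lambda_b^j=G_b\quad(1\le b\le d).$$
Let $\phi_t$ consist of $y_t$ and the following four families:
$$\begin{aligned}
&y_ty_{t+n}, &&1\le n\le N,\\
&y_t(y_{t+1}+\dots+y_{t+n})y_{t+n+1}, &&1\le n\le2N,\\
&\Big(\sum_jg_jy_{t-j}\Big)y_ty_{t+n}, &&1\le n\le N,\\
&y_{t-n}y_t\Big(\sum_jg_jy_{t+j}\Big), &&1\le n\le N.
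\end{aligned} \tag{3.2}$$
There are $23N+1$ scalar entries. Their averages obey the scalar-gain recursion
$$M_n=M_{n-1}+\frac1n(\phi_{N+n}-M_{n-1}). \tag{3.3}$$

**Lemma 2:** We have $Ey_t=\mu$. Linear maps depending only on $A$, applied to the expectations of the four families in (3.2), give respectively
$$\alpha_a,\qquad \beta_a+\mu\alpha_a,\qquad U_a+\mu G_a\alpha_a,\qquad V_a+\mu G_a\alpha_a\qquad(1\le a\le d), \tag{3.4}$$
all evaluated at $x$.

*Proof:* The factors in each product occur at distinct times, so the noise does not affect the expectation. For $j,n\ge1$, the spectral expansion of $A$ gives
$$Ey_ty_{t+n}=\sum_{a=0}^d\lambda_a^n\,l_a(\theta)r_a(\theta),$$
$$Ey_{t-j}y_ty_{t+n}=\sum_{a,b=0}^d\lambda_a^j\lambda_b^n\,l_a(\theta)m_{ab}(\theta)r_b(\theta).$$
For $a,b\ge1$ we have $l_a(\theta)=l_a(x)$, $r_a(\theta)=r_a(x)$, and $m_{ab}(\theta)=m_{ab}(x)+\mu\delta_{ab}$. Vandermonde inversion in $n$ gives the first, third, and fourth assertions.

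For the second, $\sum_{j=1}^n\lambda_a^j\lambda_b^{n+1-j}$ equals $n\lambda_a^{n+1}$ if $a=b$. Otherwise it is a fixed combination of $\lambda_a^n$ and $\lambda_b^n$. The expectation of the second family is thus a combination of the $2N$ sequences $\lambda_a^n$ and $n\lambda_a^{n+1}$. These are independent on $1\le n\le2N$ by (R1). For $a\ge1$, the coefficient of $n\lambda_a^{n+1}$ is $\beta_a+\mu\alpha_a$. ∎

### B. Least Squares Recovery

The conditioning of $F$ is governed by
$$\xi(z)=\min\big\{1,\ \min_a|\Gamma_a(z)|,\ \min_a|\Gamma_a'(z)|\big\}.$$

**Lemma 3:** For each fixed $z\in Z$ with $\|z\|=1$, we have $E\,\xi(z)^{-18}\le C$.

*Proof:* Let $S=\{b:l_b(z)\ne0\}$, which is nonempty. Since $z=\sum_{c\in S}l_c(z)u_c$,
$$m_{ba}(z)=\sum_{c\in S}\langle u_bu_c,v_a\rangle\,l_c(z).$$
By (R3), this is nonzero for some $b\in S$. Compactness of the unit sphere gives $\max_b|l_b(z)m_{ba}(z)|\ge c$.

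Choose a maximizing $b$ and condition on the other $G$'s. The ten coordinates of $\Gamma_a(z)$ are independent, and each has modulus at most $t$ with probability at most $(t/c)^2$. The same reasoning applies to $\Gamma'_a$. Hence $P(\xi(z)\le t)\le Ct^{20}$ for $t<1$, and the result follows. ∎

The next lemma rules out false solutions everywhere in a fixed ball. It requires no separation of the levels.

**Lemma 4:** Let $z,z'\in Z$ satisfy $\|z\|\le2$, $\|z'\|\le3$, and $\xi=\xi(z)>0$. Then
$$\|z'-z\|\le C\xi^{-2}|F(z')-F(z)|. \tag{3.5}$$
In particular, $|DF(z)\zeta|\ge c\xi^2\|\zeta\|$ for all $\zeta\in Z$.

*Proof:* Put $\zeta=z'-z$ and $\delta=|F(z')-F(z)|$. From (3.1),
$$U_a(z')-U_a(z)=r_a(\zeta)\Gamma_a(z)+r_a(z')\big(\Gamma_a(z')-\Gamma_a(z)\big),$$
$$\beta_a(z')-\beta_a(z)=\alpha_a(z')m_{aa}(\zeta)+\big(\alpha_a(z')-\alpha_a(z)\big)m_{aa}(z).$$
Fix $\eta\in(0,1)$. For each $a$, one of three cases applies.

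- If $|r_a(z')|\le\eta\xi$, the first identity gives $|r_a(\zeta)|\le\delta/\xi+C\eta\|\zeta\|$.
- If $|l_a(z')|\le\eta\xi$, its analog for $V_a$ gives the same bound for $|l_a(\zeta)|$.
- Otherwise $|\alpha_a(z')|>\eta^2\xi^2$, and the second identity gives $|m_{aa}(\zeta)|\le C\delta/(\eta\xi)^2$.

Since $\langle\zeta,\mathbf 1\rangle=0$, condition (R2) implies
$$\|\zeta\|\le C\eta\|\zeta\|+C\delta/(\eta\xi)^2.$$
Choosing $\eta$ small proves (3.5). Letting $z'\to z$ gives the derivative bound. ∎

We now invert $F$ without an initial guess. Given data $\bar F=(\bar\alpha_a,\bar\beta_a,\bar U_a,\bar V_a)_a$, sort the modes by increasing $|\bar\alpha_a|$. For each $j=0,\dots,d$, let $S$ contain the first $j$ modes. Skip $j$ if $\bar\alpha_a=0$ for some $a\notin S$. Otherwise perform two steps.

1) Solve for $z_0\in Z$ the linear equations
$$\begin{cases}m_{aa}(z_0)=\bar\beta_a/\bar\alpha_a,&a\notin S,\\ r_a(z_0)=0,&a\in S,\ |\bar U_a|\le|\bar V_a|,\\ l_a(z_0)=0,&a\in S,\ |\bar U_a|>|\bar V_a|.\end{cases} \tag{3.6}$$
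By (R2), there is exactly one solution.

2) Take two Gauss–Newton steps,
$$z_{i+1}=z_i+DF(z_i)^+\big(\bar F-F(z_i)\big),\qquad i=0,1, \tag{3.7}$$
where the pseudoinverse uses the coordinates $r_1,\dots,r_d$ on $Z$.

The candidates are zero and those resulting vectors $z_2$ that have $\|z_2\|\le3$. Let $\mathcal D(\bar F)$ be the first candidate that minimizes $|F(\cdot)-\bar F|$.

**Lemma 5:** If $z\in Z$, $\|z\|\le2$, $\xi=\xi(z)>0$, and $|\bar F-F(z)|\le\delta$, then
$$\|\mathcal D(\bar F)-z\|\le C\xi^{-9}\delta.$$

*Proof:* The left side is at most 5. We may therefore assume $0<\delta\le c_0\xi^9$, with $c_0$ small and depending only on $A$.

One of the sets tried is $S=\{a:|\bar\alpha_a|\le\delta^{2/3}\}$. For $a\notin S$,
$$|m_{aa}(z)-\bar\beta_a/\bar\alpha_a|\le C\delta/|\bar\alpha_a|\le C\delta^{1/3}.$$
For $a\in S$ we have $|l_a(z)r_a(z)|\le2\delta^{2/3}$. One of the two factors is thus at most $C\delta^{1/3}$ in modulus, and so is $\min(|\bar U_a|,|\bar V_a|)$. If (3.6) selects $r_a$, then
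$$\xi|r_a(z)|\le|U_a(z)|\le|\bar U_a|+\delta\le C\delta^{1/3},$$
and likewise if it selects $l_a$. Writing $\varepsilon_i=\|z_i-z\|$, we obtain from (R2)
$$\varepsilon_0\le C\xi^{-1}\delta^{1/3}\le Cc_0^{1/3}\xi^2.$$

The derivative $DF$ is Lipschitz on the ball of radius 3. By Lemma 4, it is injective within distance $c\xi^2$ of $z$, with pseudoinverse of norm at most $C\xi^{-2}$. In this region,
$$z_{i+1}-z=DF(z_i)^+\big[\bar F-F(z_i)-DF(z_i)(z-z_i)\big],$$
so $\varepsilon_{i+1}\le C\xi^{-2}(\delta+\varepsilon_i^2)$. For small $c_0$ this applies twice and gives
$$\varepsilon_1\le C\xi^{-4}\delta^{2/3}\le Cc_0^{2/3}\xi^2,\qquad \varepsilon_2\le C\xi^{-2}\delta+C\xi^{-10}\delta^{4/3}\le C\xi^{-7}\delta\le1.$$
Thus $z_2$ is a candidate with residual at most $C\xi^{-7}\delta$. It follows that $|F(\mathcal D(\bar F))-F(z)|\le C\xi^{-7}\delta$, and (3.5) completes the proof. ∎

### C. Convergence

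Let $\hat\mu$ be the first entry of $M_n$. Apply the maps of Lemma 2 to the other entries to obtain $\hat\alpha_a$ and estimates of the cubic quantities in (3.4). Subtracting $\hat\mu\hat\alpha_a$ or $\hat\mu G_a\hat\alpha_a$ gives $\hat\beta_a$, $\hat U_a$, and $\hat V_a$. Set
$$\hat s^2=\max\Big\{0,\operatorname{Re}\sum_a\hat\alpha_a\Big\},\qquad \bar F=\Big(\frac{\hat\alpha_a}{\hat s^2},\frac{\hat\beta_a}{\hat s^3},\frac{\hat U_a}{\hat s^3},\frac{\hat V_a}{\hat s^3}\Big)_a,$$
$$\hat\theta=\hat\mu\mathbf 1+\hat s\operatorname{Re}\mathcal D(\bar F), \tag{3.8}$$
with $\hat\theta=\hat\mu\mathbf 1$ if $\hat s=0$.

Every $N^3$ samples we copy the averages, and we evaluate (3.8) during the next $N^3$ samples. There is a $k_0=O(N^3)$ such that, at each time $k\ge k_0$, the latest completed value uses $n\ge k/2$ terms. Call that value $\hat\theta_k$, and put $\hat\theta_k=0$ for $k<k_0$.

**Theorem 1:** Let $A$ be regular in the model (2.1). The scheme uses $O(N)$ arithmetic operations per sample and $O(N)$ working registers, together with $O(N^2)$ read-only constants computed from $A$. For every $\theta\in\mathbb R^N$ and $k\ge1$,
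$$E\|\hat\theta_k-\theta\|^2\le C\min\Big\{\frac{\rho^6}{ks^4},\ s^2+\frac{\rho^2}{\sqrt k}\Big\}\le C'\rho^2k^{-1/3}. \tag{3.9}$$
The expectation includes the draw of $G$, and $C,C'$ depend only on $A$. Moreover $\hat\theta_k\to\theta$ almost surely. If $s>0$, then
$$\|\hat\theta_k-\theta\|=O\Big(\sqrt{\log\log k/k}\Big)\quad\text{a.s.} \tag{3.10}$$

*Proof:* The costs are counted in Section VI.

An entry of $\phi_t$ of degree $i\le3$ is a bounded combination of products of observations at distinct times. Given $G$, its $L^2$ norm is therefore at most $C\rho^i$. Divide each entry of $M_n-E[\phi_t\mid G]$ by the corresponding $\rho^i$, and let $e$ be the largest modulus. Using (2.2) for disjoint windows and Cauchy–Schwarz for overlapping ones,
$$E[e^2\mid G]\le C/n. \tag{3.11}$$
By Lemma 2, $|\hat\mu-\mu|\le\rho e$. The errors in $\hat\alpha_a$ and $\hat s^2$ are at most $C\rho^2e$, and those in $\hat\beta_a,\hat U_a,\hat V_a$ are at most $C\rho^3(e+e^2)$. Since $\|\mathcal D(\bar F)\|\le3$, we always have
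$$\|\hat\theta-\theta\|\le\rho e+3\hat s+s\le C(s+\rho\sqrt e+\rho e). \tag{3.12}$$

Now let $s>0$, and put $\delta=e\rho^3/s^3\ge e$ and $\xi_0=\xi(x/s)$. Suppose first that $\delta\le c_1$, a small constant. Then $s/2\le\hat s\le2s$. The point $z=x/\hat s$ satisfies
$$\|z\|\le2,\qquad \xi(z)\ge\xi_0/4,\qquad |\bar F-F(z)|\le C\delta.$$
Lemma 5 gives
$$\|\hat\theta-\theta\|\le C\xi_0^{-9}s\delta=C\xi_0^{-9}\,\frac{\rho^3}{s^2}\,e. \tag{3.13}$$
If $\delta>c_1$, each of $s$, $\rho e$, and $\rho\sqrt e\le s\sqrt\delta$ is at most $Cs\delta$. Then (3.13) follows from (3.12), so it holds in both cases.

The variable $\xi_0$ is a function of $G$ alone. Squaring (3.12) and (3.13), and using (3.11) and Lemma 3, proves the first inequality in (3.9) for $k\ge k_0$. For $k<k_0$ it follows from $\|\theta\|\le\rho$. The second inequality follows by separating the cases $s\le\rho k^{-1/6}$ and $s>\rho k^{-1/6}$.

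For the almost sure statements, fix $G$. Let $\psi_t$ be the centered real or imaginary part of an entry of $\phi_t$, shifted to be adapted to $\mathcal F_t=\sigma(X_j,w_j:j\le t)$ in the two-sided stationary extension. By geometric ergodicity,
$$R_t=\sum_{j\ge1}E[\psi_{t+j}\mid\mathcal F_t]$$
converges in $L^2$. Stationarity gives $R_n=o(\sqrt n)$ a.s. The sequence $\psi_t+R_t-R_{t-1}$ consists of stationary, ergodic, square-integrable martingale increments. Partial sums of such increments are $O(\sqrt{n\log\log n})$ a.s. [21]. Hence $e=O(\sqrt{\log\log n/n})$ a.s. Now use (3.13) if $s>0$ and (3.12) if $s=0$. ∎

*Remarks:*

1) The only excitation needed for the $1/\sqrt k$ bound is that two of the levels differ.

2) Theorem 1 holds for any initial state distribution, because the resulting law has density at most $1/\min_i\pi_i$ with respect to the stationary law.

## IV. LOWER BOUNDS

We next show that (3.9) cannot be improved for weak signals, even off line. Here the noise is Gaussian and $A$ need not be regular. Let $P_\theta^k$ be the law of $y_1,\dots,y_k$.

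**Lemma 6:** Let $m\ge2$, and let all entries of $\theta,\theta'$ lie in $[-\varepsilon,\varepsilon]$. Suppose that the processes $\theta(X_t)$ and $\theta'(X_t)$ have the same joint moments of total degree less than $m$. Then
$$\operatorname{KL}(P_\theta^k\,\|\,P_{\theta'}^k)\le Ck\,\sigma^{-2m}\varepsilon^{2m-2}\|\theta-\theta'\|^2, \tag{4.1}$$
where $C$ depends only on $A$ and $m$.

*Proof:* Rescale so that $\sigma=1$. Revealing the states bounds the divergence by $k\|\theta-\theta'\|^2/2$. It therefore suffices to treat $\varepsilon\le\varepsilon_0$, for a small $\varepsilon_0\le1$ depending on $A$ and $m$.

For a trial vector $\vartheta$, let $b_i=\exp(\vartheta_iy_t-\vartheta_i^2/2)$. The one-step state predictor obeys
$$q_1=\pi,\qquad q_{t+1}=A^T\Psi(q_t,\vartheta,y_t),\qquad \Psi=\frac{qb}{q^Tb}.$$
The predictive density of $y_t$, divided by the standard normal density, is $f_t(\vartheta)=q_t^Tb$.

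*Derivative bounds.* Let $\vartheta\in[-\varepsilon_0,\varepsilon_0]^N$, and take all $L^p$ norms under $P_\theta$. The derivatives of $q_t$ have entries summing to zero. On that subspace, choose a norm in which $A^T$ has norm $\gamma_1<1$. With $\bar b=b/(q^Tb)$ and $z$ in that subspace,
$$\Psi_qz-z=z(\bar b-\mathbf 1)-\Psi\,z^T(\bar b-\mathbf 1).$$
Since $|\log\bar b_i|\le C\varepsilon_0(1+|w_t|)$, the norm of $A^T\Psi_q$ is at most
$$\gamma_1\exp\{C\varepsilon_0(1+|w_t|)\}.$$
This bound is independent of the past. Choose $\varepsilon_0$ so that its $L^{4m}$ norm is less than one.

Differentiate the predictor recursion $j\le m$ times in $\vartheta$. One term is $A^T\Psi_q\,\partial^jq_t$. Every other term is bounded by $Ce^{C|w_t|}$ times a product of derivatives of $q_t$, each of order below $j$ and of total order at most $j$. Induction on $j$, Hölder's inequality, and the independence of $w_t$ from the past give
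$$\sup_t\|\partial^jq_t\|_{L^{4m/j}}\le C.$$
Hence all derivatives of $f_t$ of order $m$ are bounded in $L^4$, uniformly in $t$ and $\vartheta$.

*Matching the Taylor polynomials.* For fixed observations,
$$\prod_{j\le t}f_j(\vartheta)=E_X\exp\sum_{j\le t}\big(\vartheta(X_j)y_j-\vartheta(X_j)^2/2\big).$$
By the moment assumption, its values at $u\theta$ and $u\theta'$ differ by $O(u^m)$ as $u\to0$. The same holds for $f_t$, which is a ratio of two such products. Therefore the Taylor polynomial of $f_t$ at zero, of degree $m-1$, takes equal values at $\theta$ and $\theta'$.

The gradient of the Taylor remainder has $L^4$ norm at most $C\varepsilon^{m-1}$ on $[-\varepsilon,\varepsilon]^N$. Integrating it along the segment between the two parameters gives
$$\|f_t(\theta)-f_t(\theta')\|_{L^4}\le C\varepsilon^{m-1}\|\theta-\theta'\|.$$

Finally, apply the chain rule and bound each conditional divergence by the chi-square divergence:
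$$\operatorname{KL}(P_\theta^k\,\|\,P_{\theta'}^k)\le\sum_{t\le k}E_\theta\frac{(f_t(\theta)-f_t(\theta'))^2}{f_t(\theta)f_t(\theta')}.$$
Since $f_t\ge e^{-|y_t|-1/2}$, Cauchy–Schwarz yields (4.1). ∎

We also use Hopf's theorem [22], [23]. It states that, for $n\ge1$ and $0<\delta<2$, every continuous map from the unit sphere $S^n$ to $\mathbb R^n$ takes equal values at two points at Euclidean distance $\delta$.

**Theorem 2:** Let $A$ be irreducible and aperiodic, and let the noise be Gaussian. Let $T$ be any estimator based on $y_1,\dots,y_k$, possibly randomized and with knowledge of $\sigma$.

(a) If $\theta$ has spread $s>0$ and $k\le c(\sigma/s)^6$, then $T$ has mean square error at least $s^2/2$ at $\theta$ or at $2\mu\mathbf 1-\theta$. Moreover, for every $k$,
$$\sup_{\max_i|\theta_i|\le\sigma}E\|T-\theta\|^2\ge c\sigma^2k^{-1/3}.$$

(b) If $N\ge3$, then for all $s>0$ and $k\ge1$,
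$$\sup_{\mu=0,\ \|\theta\|=s}E\|T-\theta\|^2\ge c\min\Big\{s^2,\frac{\sigma^6}{ks^4}\Big\}. \tag{4.2}$$

*Proof:* If two laws have divergence at most $1/2$, Pinsker's inequality shows that the minimum of their densities has integral at least $1/2$. Integrate
$$\|T-\theta\|^2+\|T-\theta'\|^2\ge\tfrac12\|\theta-\theta'\|^2$$
against this minimum. One of the two risks is then at least $\|\theta-\theta'\|^2/8$.

For (a), subtract $\mu$ from the observations. The vectors $x$ and $-x$ give equal moments through degree two. Lemma 6 with $m=3$ bounds their divergence by $Cks^6/\sigma^6$, which proves the first claim. For the second, take $\mu=0$ and let $s$ be a small multiple of $\sigma k^{-1/6}$.

For (b), the real vectors in $Z$ of norm $s$ form a sphere of dimension $d-1\ge1$. Apply Hopf's theorem to
$$z\mapsto\big(\langle z,A^jz\rangle\big)_{j=1}^{d-1}.$$
It gives $\theta,\theta'$ with the same image and
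$$\|\theta-\theta'\|=c_2\min\{s,\ \sigma^3/(s^2\sqrt k)\},$$
for any chosen $c_2\in(0,1)$. Their means vanish, and their covariances agree at lags $0,\dots,d-1$. The Cayley–Hamilton theorem on $Z$ extends this agreement to all lags. Lemma 6 bounds the divergence by $Cc_2^2$, which is at most $1/2$ for small $c_2$. ∎

*Remarks:*

1) Let $A$ be regular. Theorems 1 and 2 show that the minimax mean square error over $\max_i|\theta_i|\le\sigma$ has order $\sigma^2k^{-1/3}$ for every $N\ge2$. For $N\ge3$ and $\sigma k^{-1/4}\le s\le\sigma$, the scheme also attains (4.2), without knowing $s$ or $\sigma$.

2) Some condition on $A$ is unavoidable, even if labels are ignored. Let $A=(1-h)I+(h/N)\mathbf 1\mathbf 1^T$, with $0<h\le1$. Conditioning on the resampling times shows that joint moments of degree below $N$ depend only on the power sums of the levels of degree below $N$. These power sums agree for
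$$\theta_i=\varepsilon\cos\frac{2\pi i}{N},\qquad \theta'_i=\varepsilon\cos\frac{(2i+1)\pi}{N}.$$
The largest levels differ by $\varepsilon(1-\cos(\pi/N))$. By Lemma 6 with $m=N$ and $\varepsilon=c\sigma k^{-1/(2N)}$, even the largest level cannot be estimated uniformly faster than $k^{-1/(2N)}$. For $N\ge4$ this is slower than $k^{-1/6}$.

## V. AN A POSTERIORI LEAST SQUARES CORRECTION

Ford and Moore weighted their residuals by a posteriori state probabilities. Using such residuals to correct $\hat\theta_k$ gives the optimal asymptotic covariance. In this section $A$ is regular, the noise is Gaussian with known variance, and $s>0$. Constants may depend on $\theta$ and $\sigma$.

For a block $B$ of $L$ consecutive times, the score of the stationary block likelihood $p_\vartheta(y_B)$ has entries
$$S_B(\vartheta)_i=\sigma^{-2}\sum_{t\in B}P_\vartheta(X_t=i\mid y_B)(y_t-\vartheta_i).$$
Write $S_B=S_B(\theta)$ and $I_L=ES_BS_B^T$.

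**Lemma 7:** There is a sequence $\eta_L\to0$ such that the conditional mean of $S_B$, given either the first or the last state of $B$, has norm at most $\eta_L\sqrt L$. The Fisher information rate $\mathcal I=\lim I_L/L$ exists and is positive definite.

*Proof:* Let $T_B$ have entries $\sigma^{-2}\sum_{t\in B}1_{\{X_t=i\}}w_t$. Then $S_B=E[T_B\mid y_B]$, so $\|S_B\|_{L^4}\le C\sqrt L$.

Take $B=[1,L]$ and put $J_n=P(X_1=i\mid y_1,\dots,y_n)$. For $n\le L$, independence of the later noise gives
$$E[S_B1_{\{X_1=i\}}]=E[T_BJ_L]=E[T_{[1,n]}J_n]+E[T_B(J_L-J_n)].$$
Its norm is at most $C\sqrt n+C\sqrt L\,\|J_L-J_n\|_{L^2}$. The bounded martingale $J_n$ converges in $L^2$, so this is $o(\sqrt L)$ on letting $L$ and then $n$ tend to infinity. Time reversal handles the last state.

If $B\subset[1,k]$, the noise outside $B$ is independent of the chain and of $y_B$. Hence
$$ES_BS_{[1,k]}^T=ES_BT_{[1,k]}^T=I_L.$$
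Cut $[1,k]$ into $\lfloor k/L\rfloor$ full blocks and a remainder. For a real unit vector $\zeta$, (2.2) and the first assertion give
$$0\le E\Big[\zeta^T\Big(S_{[1,k]}-\sum_BS_B\Big)\Big]^2\le\zeta^TI_k\zeta-\lfloor k/L\rfloor\,\zeta^TI_L\zeta+Ck\eta_L^2.$$
Thus $\liminf_k\zeta^TI_k\zeta/k\ge\limsup_L\zeta^TI_L\zeta/L$, and the limit exists.

Fix $G$ with $\xi(x/s)>0$. The Cramér–Rao inequality applied to the entries of $M_n$, together with (3.11), gives in the limit
$$|\partial_\zeta E_\theta\phi_t|^2\le C\zeta^T\mathcal I\zeta.$$
If the right side vanished, Lemma 2 would give $\zeta\in Z$ and $DF(x)\zeta=0$. By homogeneity this contradicts Lemma 4 at $x/s$. ∎

Divide time into stages $j=1,2,\dots$, where stage $j$ consists of $2^j$ blocks of length $N+j$. Let $\vartheta_j$ be the value of $\hat\theta$ at the start of stage $j$. Starting from $H=0$ and $b=0$, update after each block:
$$\hat S_B=S_B(\vartheta_j),\qquad H\leftarrow H+\hat S_B\hat S_B^T,\qquad b\leftarrow b+\hat S_B(1+\hat S_B^T\vartheta_j). \tag{5.1}$$
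Recompute $H^{-1}b$ every $N^2$ samples. Let $\theta_k^*$ be its latest value if that value exists and lies within distance $\sigma k^{-1/2}\log k$ of $\hat\theta_k$. Otherwise let $\theta_k^*=\hat\theta_k$.

**Theorem 3:** Let $A$ be regular, let the noise be Gaussian with known variance, and suppose the levels are not all equal. Then $\theta_k^*\to\theta$ almost surely, and
$$\sqrt k\,(\theta_k^*-\theta)\Rightarrow\mathcal N(0,\mathcal I^{-1}).$$

*Proof:* Almost sure convergence follows from Theorem 1 and the acceptance rule. Sums below run over the blocks used at time $k$. These cover $k-o(k)$ samples and belong to $O(\log k)$ stages. By (3.10), $\zeta_j=\vartheta_j-\theta$ is $O(j2^{-j/2})$ a.s.

On the unit ball about $\theta$, the score $S_B(\cdot)$ and its first two derivatives are bounded by a fixed polynomial in $L+\sum_{t\in B}|y_t|$. This is because they are polynomials in posterior moments of derivatives of the complete log likelihood. Apart from finitely many stages, Taylor expansion therefore gives
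$$\hat S_B+\hat S_B\hat S_B^T\zeta_j=S_B+D_B\zeta_j+O(W_B|\zeta_j|^2),$$
$$\hat S_B\hat S_B^T=S_BS_B^T+O(W_B|\zeta_j|).$$
Here $D_B=\nabla^2p_\theta(y_B)/p_\theta(y_B)$ has mean zero, and the $L^2$ norms of $D_B$ and $W_B$ are bounded by polynomials in $L$.

By (2.2), the sum of $D_B$ over any initial part of stage $j$ has $L^2$ norm at most $2^{j/2}$ times a polynomial in $j$. Each entry of $\sum_BS_BS_B^T$ has variance $O(k\log k)$. Summing over stages and using Lemma 7, we obtain
$$b-H\theta=\sum_BS_B+O_P\big((\log k)^C\big),\qquad \frac Hk=\frac1k\sum_BS_BS_B^T+o_P(1)=\mathcal I+o_P(1). \tag{5.2}$$

Let $R_B$ be the conditional mean of $S_B$ given all states and observations before $B$. It is a centered function of the preceding state, bounded by $\eta_L\sqrt L$. Thus $\sum_B|R_B|^2=o(k)$, and (2.2) gives $\sum_BR_B=o_P(\sqrt k)$.

The martingale increments $(S_B-R_B)/\sqrt k$ have quadratic variation tending in probability to $\mathcal I$. Their fourth moments sum to $O(\log k/k)$. These conditions imply convergence of their sum to $\mathcal N(0,\mathcal I)$ [24, Th. 3.2]. By (5.2), $\sqrt k(H^{-1}b-\theta)$ has the stated limit.

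Both $H^{-1}b$ and $\hat\theta_k$ have error $O_P(k^{-1/2})$, so the correction is accepted with probability tending to one. ∎

## VI. IMPLEMENTATION CONSIDERATIONS

We count exact arithmetic operations and scalar registers. The constants in these counts are absolute.

*1) Averages:* The sums involving $g_j$ in (3.2) cost $O(N)$ per sample and are shared by all lags. The partial sums in the second family take one pass through a buffer of $3N+2$ observations. Thus (3.3) needs $O(N)$ operations and registers, even when $A$ is dense.

*2) Stored Constants:* The eigenvectors and the inverse Vandermonde matrices of Lemma 2 are computed once. Like $A$ itself, they occupy $O(N^2)$ read-only locations.

*3) Inversion:* We can write
$$\Gamma_a(z)=\Big\langle z\sum_bG_bl_b(z)u_b,\ v_a\Big\rangle,$$
and similarly for $\Gamma_a'$. Hence $F$ is evaluated by a bounded number of fixed matrix–vector products and entrywise products. The same holds for multiplication by $DF(z)$ or its adjoint. Each such evaluation takes $O(N^2)$ operations and $O(N)$ registers.

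Conjugate gradients on the normal equations, started at zero, solves (3.6) or the least squares problem in (3.7) in at most $d$ iterations. Treating the $N$ sets $S$ in turn costs $O(N^4)$ operations and $O(N)$ registers. Spread over $N^3$ samples, this is $O(N)$ per sample, as Theorem 1 asserts.

*4) Correction:* The forward–backward algorithm computes $\hat S_B$ with two multiplications by $A$ or $A^T$, and $O(N)$ further operations including exponentials, per sample. Since $L\ge N$, the updates (5.1) add $O(N)$ per sample, as do the solutions for $H^{-1}b$. The total is $O(N)$ when $A$ has $O(N)$ nonzero entries. The correction needs $O(N^2+N\log k)$ registers.

*5) Conditioning:* The constant in (3.9) depends on the Vandermonde matrices and on the determinants in (R2) and (R3). It may be large for large $N$ or near a matrix that is not regular. We have not bounded its growth or analyzed rounding errors, and no simulations are reported.

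## VII. CONCLUSIONS

For regular known transition matrices, the local order-$N$ theory of Ford and Moore can be replaced by a global, finite-sample one. A set of $23N+1$ running averages determines all the levels, including repeated ones, in any i.i.d. zero-mean noise of finite variance. Regularity holds for every irreducible jump matrix and almost all holding probabilities.

In Gaussian noise, with levels bounded by the noise standard deviation, the minimax rate for these matrices is $k^{-1/6}$ for every $N\ge2$, and the scheme attains it. When the noise is Gaussian with known variance and the levels are not all equal, the a posteriori correction is asymptotically efficient. Sharp rates for the exceptional matrices, and the dependence of the constants on $N$, are not settled here.

## REFERENCES

[1] J. J. Ford and J. B. Moore, "On adaptive HMM state estimation," *IEEE Trans. Signal Processing*, vol. 46, no. 2, 1998.

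[2] V. Krishnamurthy and J. B. Moore, "On-line estimation of hidden Markov model parameters based on the Kullback–Leibler information measure," *IEEE Trans. Signal Processing*, vol. 41, 1993.

[3] I. B. Collings, V. Krishnamurthy, and J. B. Moore, "On-line identification of hidden Markov models via recursive prediction error techniques," *IEEE Trans. Signal Processing*, vol. 42, 1994.

[4] V. Krishnamurthy and G. G. Yin, "Recursive algorithms for estimation of hidden Markov models and autoregressive models with Markov regime," *IEEE Trans. Inform. Theory*, vol. 48, 2002.

[5] V. B. Tadić, "Analyticity, convergence, and convergence rate of recursive maximum-likelihood estimation in hidden Markov models," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[6] T. Rydén, "On recursive estimation for hidden Markov models," *Stochastic Process. Appl.*, vol. 66, 1997.

[7] S. Le Corff and G. Fort, "Online expectation maximization based algorithms for inference in hidden Markov models," *Electron. J. Statist.*, vol. 7, 2013.

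[8] D. Hsu, S. M. Kakade, and T. Zhang, "A spectral algorithm for learning hidden Markov models," *J. Comput. Syst. Sci.*, vol. 78, 2012.

[9] A. Kontorovich, B. Nadler, and R. Weiss, "On learning parametric-output HMMs," arXiv:1302.6009, 2013.

[10] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Ann. Statist.*, vol. 46, 2018.

[11] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

[12] T. Pham, D. Le, A. Rinaldo, and N. Ho, "The statistical geometry of latent recovery in hidden Markov models," arXiv:2611.00680, 2026.

[13] H. Matzinger and J. Lember, "Reconstruction of periodic sceneries seen along a random walk," *Stochastic Process. Appl.*, vol. 116, 2006.

[14] H. Finucane, O. Tamuz, and Y. Yaari, "Scenery reconstruction on finite abelian groups," *Stochastic Process. Appl.*, vol. 124, 2014.

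[15] A. Perry, J. Weed, A. S. Bandeira, P. Rigollet, and A. Singer, "The sample complexity of multireference alignment," *SIAM J. Math. Data Sci.*, vol. 1, 2019.

[16] A. S. Bandeira, J. Niles-Weed, and P. Rigollet, "Optimal rates of estimation for multi-reference alignment," *Math. Statist. Learning*, vol. 2, 2019.

[17] A. Balanov, T. Bendory, and D. Edidin, "Sample complexity of weak-signal latent-variable models," arXiv:2610.24770, 2026.

[18] K. Abraham, A. Balanov, T. Bendory, and C. Esteve-Yagüe, "Sample complexity analysis of multi-target detection via Markovian and hard-core multi-reference alignment," arXiv:2510.17775, 2025.

[19] R. Mattila, C. R. Rojas, V. Krishnamurthy, and B. Wahlberg, "Asymptotically efficient identification of known-sensor hidden Markov models," *IEEE Signal Processing Lett.*, vol. 24, 2017.

[20] Y. A. Kutoyants, "Hidden AR process and adaptive Kalman filter," arXiv:2304.09531, 2023.

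[21] W. F. Stout, "The Hartman–Wintner law of the iterated logarithm for martingales," *Ann. Math. Statist.*, vol. 41, 1970.

[22] H. Hopf, "Eine Verallgemeinerung bekannter Abbildungs- und Überdeckungssätze," *Portugaliae Math.*, vol. 4, 1944.

[23] N. Khadshiivanov, "On a theorem of Hopf," *Ann. Sofia Univ. Fac. Math. Inform.*, vol. 85, pp. 65–69, 1993.

[24] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. New York: Academic, 1980.
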